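# Split Freely, Merge Rarely: Regret Limits for Budgeted Agent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with budgeted memory routes each history to one of $M$ states and acts on that state. The DeMem learner of Zou et al. (2026) recomputes its routing $O(\log T)$ times in $T$ rounds, and its implementation never merges slots. We study the cost of such restraint in their contextual-bandit model, with $N$ histories and $A$ actions, on instances where $K\le M$ states lose nothing. The learner may split states freely, store all its data and change actions in every round, but may rebuild its partition at most $r-1$ times.

With no rebuilds, $K=A$ and $N\ge M+2$, the minimax regret for fixed $N,A,M$ is $\tilde\Theta(T^{1/(2-2^{-s})})$, where $s=\lfloor (M/A)^{1/(A-1)}\rfloor$. Even when two states suffice, beating $T^{2/3}$ for all $N$ without rebuilds takes at least $2^{A-1}$ states. For $2\le K\le A/2+1$ and all $M\ge K$ and $r\ge1$, the regret exponent, in the worst case over $N$, is
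$$\tfrac12+2^{-\Theta\left(1+r\left((M-K+2)^{1/(A-1)}-1\right)\right)}.$$
Finally, take $N,A=O(K+\log T)$ suitably. For any $K$-state learner with DeMem's doubling epochs, worst-case regret plus certification rounds is $\Omega(T^{2/3}/(K+\log T)^6)$. With more rebuilds, $K$ states attain $\tilde O(\sqrt{NAT})$.

## 1 Introduction

Long-horizon agents cannot condition every decision on their whole past. Zou et al. [1] model this with an encoder that maps each history to one of $K$ runtime states. They show that histories can share a state exactly when they share a near-optimal action, and they call the least loss achievable with $K$ states the frontier $\epsilon^\star_\infty(K)$. Their learner, DeMem, satisfies
$$\mathrm{Reg}(T)\le T\cdot O(\bar\epsilon^{\,\mathrm{cert}}_T)+\tilde O(\sqrt{AKT})+\tilde O(AN/\gamma^2).\tag{1}$$
Here $\bar\epsilon^{\,\mathrm{cert}}_T$ is the certified distortion of its partitions and $\gamma$ is its certification resolution. Their lower bound, of order $T\epsilon^\star_\infty(K)+\sqrt{AKT}$, matches the middle term. It leaves open whether the other two terms can be made comparably small when the frontier is zero.

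We show that in general they cannot, for any learner that merges states as rarely as DeMem does. The reason is that learning needs finer distinctions than acting. Suppose the regret is at most $R$. An action with a small gap $\Delta$ must be tried about $\Delta^{-2}$ times, because it might be the best action. It can be tried at most about $R/\Delta$ times. The number of trials of each action therefore gives a coarse description of the history's whole gap vector. Histories that stay in one state are assigned the same actions, so the states must separate these descriptions, even among histories with the same optimal action.

Write $\beta_L=1/(2-2^{-L})$, so that $\beta_1,\beta_2,\beta_3,\ldots=2/3,\,4/7,\,8/15,\ldots$. We answer three questions.

- **How many states does a split-only memory need?** For $K=A$, exponent $\beta_L$ is attainable for all $N$ exactly when $M\ge AL^{A-1}$. For $2\le K<A$, the threshold lies between $(K-1)L^{A-1}$ and $KL^{A-1}$ (Corollary 1).
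- **How do rebuilds trade against states?** For $K\le A/2+1$ we determine the logarithm of the exponent's excess over $1/2$ up to absolute constants, for all budgets (Corollary 2). With two states and enough histories, each step from $\beta_L$ to $\beta_{L+1}$ costs about $A$ further rebuilds (Corollary 3).
- **How far can (1) be improved under DeMem's epoch schedule?** Not below $T^{2/3}$, up to factors polynomial in $K$ and $\log T$, once there are logarithmically many extra actions and histories (Corollary 4). For $K=A$ and sufficiently many actions and histories, the rate is $\tilde\Theta((NA)^{1/3}T^{2/3})$ (Theorems 3 and 4).

## 2 Related Work

**Decision-preserving compression.** The model and frontier come from [1]. Learning a state representation by splitting on reward-relevant distinctions goes back to Chapman and Kaelbling [2] and McCallum [3]. Context-lumpable bandits [4, 5] and bandits with a small set of optimal arms [6] exploit related structure, but do not limit how often the grouping of contexts changes. Anonymous bandits [7] force users into groups in order to obtain feedback. They also admit a $T^{2/3}$ lower bound, for that different reason.

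**Limited adaptivity.** The exponents $\beta_L$ and the elimination schedule that we use come from batched and low-switching bandits [8, 9, 10]. Simchi-Levi and Xu [11] prove a staircase of these exponents under a budget on action switches. Their lower bounds do not apply here. Our learner sees every reward immediately and can change its policy in every round, and with $M\ge N$ it is unconstrained even when $r=1$.

**Memory and batches together.** The closest technique is that of Huang et al. [12] and Lyu and Huang [13], who study learners with $W$ bits of memory and $B$ batches. They use local changes of measure to show that the visit counts of a low-regret learner reveal a hidden binary vector, and then compare its entropy with $(B-1)W$. We use the same principle, and the proof of Theorem 3 is a multi-scale version of their argument. Our learner has no information bottleneck, however, so the contradiction must come from the structure of its partitions. We also decode many gap scales at once, within prescribed time windows. This makes the costs of scales and actions multiply, giving $L^{A-1}$ states or about $LA$ rebuilds.

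## 3 Problem Setup and Fundamental Limits

### 3.1 Memory with few rebuilds

We use the model of [1] with a single query, so a context is a history. There are $N$ contexts and $A$ actions. Contexts $X_t$ are i.i.d. from an unknown distribution $\mathcal D$. Rewards lie in $[0,1]$ and are drawn independently from laws with unknown means $\mu(x,a)$. Gaps are $\Delta(x,a)=\max_b\mu(x,b)-\mu(x,a)$.

Call an instance **$K$-exact** if $\epsilon^\star_\infty(K)=0$. Equivalently, some set of at most $K$ actions contains an optimal action for every context. Throughout, $2\le K\le\min\{A,M\}$.

An **$(M,r)$-learner** knows $N,A,K,T$, may randomize, and may store everything it sees. Before round $t$ it chooses

- a partition $\mathcal P_t$ of the contexts into at most $M$ cells, and
- an assignment $f_t:[N]\to[A]$ that is constant on each cell.

It then sees $X_t$, plays $A_t=f_t(X_t)$ and observes the reward. A **rebuild** occurs between rounds $t$ and $t+1$ if $\mathcal P_{t+1}$ does not refine $\mathcal P_t$. At most $r-1$ rebuilds are allowed, and they divide time into at most $r$ **epochs**. Thus $r=1$ describes a split-only memory.

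DeMem's certification rounds bypass its states, and (1) charges each of them one unit. To cover this, we let the learner declare a **probe** after seeing $X_t$ and then play any action. Define
$$\mathrm{Cost}(T)=\sum_{t\le T}\Delta(X_t,A_t)+\#\{\text{probes}\},\qquad 
\mathcal R_T=\inf_{(M,r)\text{-learners}}\ \sup_{K\text{-exact instances}}\mathbb E\,\mathrm{Cost}(T).$$
Our algorithm never probes. All bounds below therefore also hold for the ordinary minimax regret of learners without probes.

We will use the abbreviations
$$K_-=\begin{cases}K-1,&K<A,\\K,&K=A,\end{cases}\qquad M_\circ=M-K+2.$$

### 3.2 Lower bounds

The first bound limits the number of gap scales that one epoch can resolve.

**Theorem 1 (Many states).** *Let $s\ge1$ be an integer with $M<K_-(s+1)^{A-1}$, and let $N>r(M+1)$. Put $L=rs$. For every $T$,*
$$\mathcal R_T\ge\frac{T^{\beta_L}}{(16NAL)^3}.$$

With fewer states, even one scale takes many epochs, and this price is paid again at every scale.

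**Theorem 2 (Few states).** *Put $m=A-K+1$ and $n=N-K+2$, and assume $n\ge1$. Let $p,L\ge1$ be integers with*
$$p\left(\frac{\log_2M_\circ}{m}+\frac{M_\circ}{n}\right)<1,\qquad r\le Lp.$$
*For every $T$, we have $\mathcal R_T\ge T^{\beta_L}/(16NAL)^3$.*

In two regimes we also obtain the correct dependence on $N$ and $A$.

**Theorem 3 (Dependence on $N$ and $A$).** *Let $K=A$ and $T\ge NA$.*

1. *For each $L\ge1$ there is $c_L>0$ with the following property. If $r=1$, $M\le(L+\frac12)^{A-1}$ and $N\ge M/c_L$, then $\mathcal R_T\ge c_L(NA)^{1-\beta_L}T^{\beta_L}$.*
2. *There is an absolute $c>0$ with the following property. If $r\log_2M\le(A-1)/4$ and $N\ge25rM$, then $\mathcal R_T\ge c(NA)^{1/3}T^{2/3}$.*

Proofs are in Appendices A and B. All hard instances have zero frontier, so adding a multiple of $T\epsilon^\star_\infty(K)$ to a guarantee does not avoid these bounds.

## 4 Online Learning with Few Rebuilds

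### 4.1 Elimination with covers

For $\tau\ge1$ and $L\ge1$, define the grid
$$\rho=\tau^{\beta_L},\qquad u_j=\rho^{\,2-2^{1-j}}\quad(0\le j\le L+1).\tag{2}$$
It is nondecreasing, with $u_0=1$, $u_1=\rho$, $u_{j+1}=\rho\sqrt{u_j}$ and $u_{L+1}=\tau$.

The algorithm takes $\tau=T/(NA)$ and $\theta_j=N\lceil u_j\rceil$. It keeps an active set for each context, starting from $S_0(x)=[A]$. A **cover** is a set of at most $K$ actions that meets every active set. A pair observed $k$ times has the confidence interval $\hat\mu\pm\sqrt{\iota/k}$, where $\iota=2\ln T$. An unobserved pair has the interval $[0,1]$.

> **Algorithm 1.** For stages $j=1,\dots,L$:
>
> 1. **Explore.** Follow a schedule of at most $A\theta_j$ rounds, fixed at the start of the stage. It assigns each $x$ only actions in $S_{j-1}(x)$, and assigns each of them at least $\theta_j$ times.
> 2. **Eliminate.** Delete $a$ from the active set of $x$ if its interval lies strictly below that of another active action of $x$.
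> 3. **Prune.** Delete every action that belongs to no cover. Call the resulting sets $S_j(x)$.
>
> In the final stage, fix a cover $U$ and assign each $x$ one action of $U\cap S_L(x)$.

The algorithm stops at time $T$. If at some point no cover exists, it keeps its current partition and acts arbitrarily. Appendix C gives two ways to realize the schedules. One stores each context's chain of active sets in its state. The other handles a few actions per epoch.

### 4.2 Regret guarantee

**Theorem 4 (Upper bound).** *Let $T\ge NA$ and $L\ge1$. Suppose that either*

1. *$M\ge Ks^{A-1}$ and $L\le1+r(s-1)$ for some integer $s\ge1$, or*
2. *$r\ge2+(L-1)\lceil A/b\rceil$, where $b=\lfloor\log_2M_\circ\rfloor$.*

*Then Algorithm 1 can be run as an $(M,r)$-learner without probes. On every $K$-exact instance, its expected regret is*
$$O\!\left(L\,(NA)^{1-\beta_L}\,T^{\beta_L}\sqrt{\log T}\right).$$

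This matches Theorem 3(2) up to $\sqrt{\log T}$. For fixed $L$, it likewise matches Theorem 3(1) whenever also $M\ge AL^{A-1}$.

## 5 Consequences

### 5.1 Split-only memory

Theorems 1 and 4(1) with $r=1$ give the following.

**Corollary 1 (The staircase).** *Fix $N,A,K,M$ with $N\ge M+2$, and let $r=1$. If $Ks^{A-1}\le M<K_-(s+1)^{A-1}$ for an integer $s\ge1$, then $\mathcal R_T=\tilde\Theta(T^{\beta_s})$. For $K=A$ these ranges cover every $M\ge K$.*

The least number of states that attains each exponent for all $N$ is therefore:

| Exponent | $2/3$ | $4/7$ | $8/15$ | $16/31$ |
|---|---|---|---|---|
| $K=A=2$ | 2 | 4 | 6 | 8 |
| $K=A=3$ | 3 | 12 | 27 | 48 |
| $K=A=5$ | 5 | 80 | 405 | 1280 |

Knowing that $K$ is small helps little. For $K=2$, the exponent remains $2/3$ whenever $2\le M<2^{A-1}$.

### 5.2 States against rebuilds

For fixed $A,K,M,r$, let $\beta^\star=\sup_N\limsup_{T\to\infty}\log\mathcal R_T/\log T$.

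**Corollary 2 (The tradeoff).** *Let $2\le K\le A/2+1$, $M\ge K$ and $r\ge1$. Put $\Lambda=1+r\bigl(M_\circ^{1/(A-1)}-1\bigr)$. Then*
$$\frac{\Lambda}{16}\le\log_2\frac1{\beta^\star-1/2}\le9\Lambda .$$

The proof is in Appendix D. For $M_\circ\le2^{A-1}$, we have $\Lambda=\Theta(1+r\log M_\circ/A)$, so additional states help only logarithmically. For the smallest budget we get a sharper statement.

**Corollary 3 (Two states).** *Fix $K=M=2$, $A\ge3$, $N\ge2A^2$ and $L\ge1$. If $r\le L(A-2)$, then $\mathcal R_T=\Omega(T^{\beta_L})$. If $r\ge LA+2$, then $\mathcal R_T=\tilde O(T^{\beta_{L+1}})$.*

*Proof.* Apply Theorem 2 with $p=A-2$, and Theorem 4(2) with $b=1$ and $L+1$ stages. ∎

### 5.3 The limit of DeMem's schedule

DeMem [1, Algorithm 3] freezes a $K$-cell partition on each of $\lfloor\log_2T\rfloor+1$ doubling epochs. Its fallback router gives a new context certified radius $1$ in every cell. With a fixed tie-breaking order, that context's cell is thus also determined when the epoch starts. Its certification rounds are probes. So DeMem is a $(K,\lfloor\log_2T\rfloor+1)$-learner.

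**Corollary 4 (Doubling epochs).** *Let $M=K\ge2$, $r=\lfloor\log_2T\rfloor+1$, $A=K+2r+1$ and $N=K+4r+2$. Then*
$$\mathcal R_T=\Omega\!\left(T^{2/3}/(K+\log T)^6\right).$$
*If $T\ge NA$, a $K$-state learner with $O(A\log\log T)$ epochs and no probes has regret $\tilde O(\sqrt{NAT})$ on the same class.*

*Proof.* Apply Theorem 2 with $L=1$, $p=r$, $m=2r+2$ and $n=4r+4$. Its condition reads $r/(r+1)<1$. For the second claim, apply Theorem 4(2) with $L=\lceil\log_2\log_2T\rceil$, for which $\beta_L-\frac12\le1/(2\log_2T)$. ∎

No change to the certificates, the coloring routine or the within-state bandit algorithm escapes this bound. Moreover, the rate in Theorem 3(2) has the order of $\min_\gamma\{T\gamma+AN/\gamma^2\}$. This is what (1) gives when a certified distortion of order $\gamma$ is balanced against the certification term. In that regime the balance is optimal up to logarithmic factors.

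## 6 Conclusion

The decision frontier counts the states needed to act once rewards are known. A learner must also separate histories by how much exploration each action deserves. It can keep these distinctions in its states, whose number is then exponential in $A$, or it can recreate them through repeated rebuilds. With too few of both, regret is polynomially larger than $\sqrt T$, although the frontier is zero.

## References

[1] M. Zou, Z. Guo, L. Liang, Z. Wang, Q. Wang, Q. Wen, I. King, L. Qu, Z. Xu. Remember the decision, not the description: A rate-distortion framework for agent memory. arXiv:2605.10870, 2026.

[2] D. Chapman, L. P. Kaelbling. Input generalization in delayed reinforcement learning. IJCAI, 1991.

[3] A. McCallum. *Reinforcement Learning with Selective Perception and Hidden State.* PhD thesis, University of Rochester, 1996.

[4] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.

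[5] C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

[6] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

[7] H. Esfandiari, V. Mirrokni, J. Schneider. Anonymous bandits for multi-user systems. arXiv:2210.12198, 2022.

[8] N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.

[9] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[10] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.

[11] D. Simchi-Levi, Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.

[12] Huang et al., 2026. Work on finite-armed bandits under joint memory and batch constraints, cited as described in [13].

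[13] Z. Lyu, Z. Huang. Memory–batch trade-offs in Lipschitz bandits. arXiv:2608.07922, 2026.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Exposure and change of measure

All hard instances have uniform contexts and Bernoulli rewards. Define the **exposure**
$$n_t(x,a)=\#\{t'\le t:f_{t'}(x)=a\}.$$
It counts assignments whether or not $x$ arrives. Let $Y(x,a)$ be the number of probes that play $a$ on $x$. Round $t$ costs at least $\Delta(X_t,f_t(X_t))$, and $f_t$ is chosen before $X_t$. Hence
$$\mathbb E\,\mathrm{Cost}\ge\frac1N\sum_{x,a}\Delta(x,a)\,\mathbb E\,n_T(x,a),\qquad \mathbb E\,\mathrm{Cost}\ge\sum_{x,a}\mathbb E\,Y(x,a).\tag{3}$$

The memory constraint enters only through the following fact.

> **(F)** Two contexts in the same cell of an epoch's last partition are assigned the same action in every round of that epoch.

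This holds because the last partition of an epoch refines all its earlier ones.

**Lemma 1.** *Let $\mu,\mu'$ differ only at $(x,a)$, where both lie in $[1/4,3/4]$ and differ by at most $2\delta$. For $t\le T$ and $\theta>0$,*
$$\mathbb P_\mu\bigl(n_t(x,a)<\theta\bigr)\le\mathbb P_{\mu'}\bigl(n_t(x,a)<\theta\bigr)+4\delta\sqrt{\theta/N+\mathbb E_\mu Y(x,a)}.$$

*Proof.* Stop just before drawing $X_{t'}$ in the first round $t'$ with $n_{t'}(x,a)\ge\theta$, or after round $t$ if that is earlier. The stopped transcript determines the event. Fewer than $\theta$ completed rounds assign $a$ to $x$, and each draws $x$ with probability $1/N$. So under $\mu$ the expected number of rewards observed from $(x,a)$ is at most $\theta/N+\mathbb E_\mu Y(x,a)$.

Each such reward contributes at most $\frac{16}{3}(2\delta)^2$ to the relative entropy, since $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. The chain rule and Pinsker's inequality finish the proof. ∎

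### A.2 Low cost reveals the gaps

In the rest of this appendix, use the grid (2) with $\tau=T$. Put
$$t_j=\lceil u_j\rceil,\qquad\kappa=\frac1{16NAL},\qquad\delta_j=\frac{\kappa}{\sqrt{u_j}}\quad(0\le j\le L),\qquad\delta_\infty=0.$$
Then $t_{L+1}=T$ and $\delta_jt_{j+1}\ge\kappa\rho$.

A **graded instance** has means $\mu(x,a)=\frac12-\delta_{G(x,a)}$, with grades $G(x,a)\in\{0,\dots,L,\infty\}$ subject to two conditions:

- Some set of at most $K_-$ actions contains an action of grade $\infty$ for every context.
- Some context has two actions of grade $\infty$.

A graded instance is $K$-exact. It remains $K$-exact if any one mean is raised above $\frac12$, because we can add that action to the set.

**Lemma 2.** *Suppose a learner has expected cost at most $R=\kappa^3\rho$ on every $K$-exact instance, and fix a graded instance. Then $t_{j+1}\ge3t_j$ for all $j\in[L]$. Moreover, with positive probability the following hold for all $(x,a)$ simultaneously:*

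- *(a) $n_{t_{j+1}}(x,a)\ge2t_j$ whenever $1\le j\le\min\{G(x,a),L\}$;*
- *(b) $n_T(x,a)<t_{j+1}/(2A^2)$ whenever $j=G(x,a)\le L$.*

*Proof.* Fix $(x,a,j)$ as in (a) and let $\theta=\min\{2t_j,\,2t_{j+1}/3\}$. Let $\mu'$ raise the mean of $(x,a)$ to $\frac12+\delta_j$, a change of at most $2\delta_j$. Under $\mu'$, every other action has gap at least $\delta_j$ at $x$.

If $n_{t_{j+1}}(x,a)<\theta$, more than $t_{j+1}/3$ rounds assign one of those other actions to $x$. By (3),
$$\mathbb P_{\mu'}\bigl(n_{t_{j+1}}(x,a)<\theta\bigr)\le\frac{3NR}{\delta_jt_{j+1}}\le3N\kappa^2\le\kappa.$$
Also $\theta/N+\mathbb E_\mu Y(x,a)\le4u_j+R\le5u_j$. By Lemma 1, the same event has probability at most $\kappa+4\sqrt5\,\kappa\le10\kappa$ under $\mu$. Over all triples $(x,a,j)$, these probabilities sum to at most $10/16$.

A pair that violates (b) contributes at least $\kappa\rho/(2A^2N)$ to $\frac1N\sum\Delta\, n_T$. By (3), some pair violates (b) with probability at most $2A^2N\kappa^2\le1/128$.

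Thus with positive probability none of these events occurs. On such an outcome, consider the context with two actions of grade $\infty$. They cannot both have exposure at least $2t_{j+1}/3$ in $t_{j+1}$ rounds. Hence $2t_j\le2t_{j+1}/3$ and $\theta=2t_j$ for every $j$, which gives all the claims. ∎

For each theorem we assume a learner as in Lemma 2, build a graded instance, and derive a contradiction on an outcome satisfying (a) and (b). This suffices because $\kappa^3\rho=T^{\beta_L}/(16NAL)^3$.

### A.3 Proof of Theorem 1

For each $i\in\{1,s+1,\dots,(r-1)s+1\}$, let $I_i$ be the block of rounds $(t_i,t_{i+s}]$. A *type for $I_i$* consists of an action $o\in[K_-]$, which has grade $\infty$, and a grade in $\{0,i,i+1,\dots,i+s-1\}$ for every other action. There are $K_-(s+1)^{A-1}>M$ such types.

For each block, create $M+1$ contexts of distinct types. Since $N>r(M+1)$, at least one context remains. Give every action grade $\infty$ at the remaining contexts. This is a graded instance.

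There are $r$ disjoint blocks and at most $r-1$ rebuilds, so some block $I_i$ lies within one epoch. Let $x$ be one of its $M+1$ contexts, and let $v(a)$ be the exposure of $(x,a)$ during $I_i$.

- If $a$ has grade $0$, then $v(a)<t_1\le t_i$ by (b).
- If $a$ has grade $j\in[i,i+s-1]$, then $v(a)\ge2t_j-t_i\ge t_j$ by (a), and $v(a)<t_{j+1}$ by (b).
- By (b), the actions other than $o$ have total exposure below $(A-1)t_{i+s}/(2A^2)\le t_{i+s}/8$. The block has at least $2t_{i+s}/3$ rounds, so $v(o)>t_{i+s}/2$.

Thus $o$ is the unique maximizer of $v$, and $v$ determines every other grade. The $M+1$ contexts therefore have distinct vectors $v$. By (F) they lie in distinct cells of one partition, a contradiction. ∎

### A.4 Proof of Theorem 2

At most $M_\circ^n2^{mM_\circ}$ binary $n\times m$ matrices have at most $M_\circ$ distinct rows. The hypothesis says that $(M_\circ^n2^{mM_\circ})^p<2^{nm}$. So some binary matrix $B$ is not the entrywise OR of $p$ or fewer such matrices. In particular $B\ne0$. The hypothesis also gives $p<m<A$.

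Take $n$ *main* contexts and $K-2$ *anchors*. The actions are $m$ *tests*, one *default*, and one *private* action for each anchor. Give grade $\infty$ to

- the default at every main context,
- test $a$ at main context $x$ when $B(x,a)=1$, and
- each private action at its own anchor.

All other pairs have grade $0$. The default and the private actions form a set of $K-1$ actions with an optimal action for every context. Since also $B\ne0$, the instance is graded.

There are fewer than $Lp$ rebuilds. So one of the $L$ windows $(t_j,t_{j+1}]$ divides into at most $p$ pieces, each lying within an epoch. For a piece $I$, let $B_I(x,a)=1$ if test $a$ is assigned to main context $x$ in at least $t_1/A$ rounds of $I$, and let $B_I(x,a)=0$ otherwise.

If $B(x,a)=1$, then by (a) the pair has exposure at least $t_j\ge t_1$ in the window. As $p<A$, some piece has $B_I(x,a)=1$. If $B(x,a)=0$, then by (b) no piece does. Hence $B=\bigvee_IB_I$.

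It remains to count the rows of $B_I$. If $B_I\ne0$, then $|I|\ge t_1/A$. Suppose an anchor shares a cell with another context in the last partition of this epoch. The two have no common action of grade $\infty$. By (F), every round of $I$ then assigns a grade-$0$ action to one of them. By (b), their combined grade-$0$ exposure is below $2A\cdot t_1/(2A^2)=t_1/A$, which is impossible.

So the anchors occupy $K-2$ singleton cells, and the main contexts occupy at most $M_\circ$ cells. By (F), every $B_I$ has at most $M_\circ$ distinct rows. This contradicts the choice of $B$. ∎

## Appendix B. Proof of Theorem 3

Use the grid (2) with $\tau=T/(NA)$, taking $L=1$ for part 2. Put $m=A-1$ and $\delta_j=\kappa/\sqrt{u_j}$, where $\kappa\le1/20$ is chosen below. Since $K=A$, every instance is $K$-exact.

**The prior.** For each $x$ and each $a\ge2$, draw $G(x,a)$ uniformly from $\{0,\dots,L\}$. For each $x$, let $\sigma(x)=1$ with probability $1-\kappa$, and otherwise draw $\sigma(x)$ uniformly from $\{2,\dots,A\}$. All draws are independent. Set $\mu(x,1)=\frac12$, and for $a\ge2$ set
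$$\mu(x,a)=\begin{cases}\frac12+\delta_{G(x,a)},&a=\sigma(x),\\[2pt]\frac12-\delta_{G(x,a)},&\text{otherwise.}\end{cases}$$
Suppose the expected cost under this prior is at most $R=\kappa^3Nm\rho$. We derive a contradiction. This proves the theorem, because $Nm\rho\ge\frac12(NA)^{1-\beta_L}T^{\beta_L}$.

**Decoding the grades.** Define
$$\hat G(x,a)=\#\{j\in[L]:n_T(x,a)\ge Nu_j\}.$$
We bound $\mathbb P(\hat G(x,a)\ne G(x,a))$ on average over the $Nm$ pairs with $a\ge2$. For a given pair write $j=G(x,a)$. There are three cases.

*The case $\sigma(x)\ne1$.* This has probability $\kappa$.

*The case $\sigma(x)=1$ and $\hat G(x,a)>j$.* The pair contributes at least $\delta_ju_{j+1}=\kappa\rho$ to $\frac1N\sum\Delta\, n_T$. By (3), the average probability is at most $R/(\kappa\rho Nm)=\kappa^2$.

*The case $\sigma(x)=1$ and $\hat G(x,a)<j$.* Let $E_{x,a}$ be the event that $j\ge1$ and $n_T(x,a)<Nu_j$. Note that $Nu_j\le T/A\le T/2$. If $E_{x,a}$ occurs and $\sigma(x)=a$, context $x$ contributes at least
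$$\frac{\delta_jT}{2N}=\frac{\kappa A\tau}{2\sqrt{u_j}}\ge\frac{\kappa A\rho}{2}.$$
For fixed $x$, the events $\sigma(x)=a$ are disjoint and each has probability $\kappa/m$. By (3), the average of $\mathbb P(E_{x,a}\mid\sigma(x)=a)$ is at most $2R/(\kappa^2NA\rho)\le2\kappa$.

Now condition on all parameters except $\sigma(x)$. The instances with $\sigma(x)=1$ and $\sigma(x)=a$ differ only at $(x,a)$, by $2\delta_j$. Lemma 1, the bound $u_j\ge\rho$ for $j\ge1$, and Jensen's inequality give
$$\mathbb P(E_{x,a}\mid\sigma(x)=1)\le\mathbb P(E_{x,a}\mid\sigma(x)=a)+4\kappa\sqrt{1+\mathbb E[Y(x,a)\mid\sigma(x)=1]/\rho}.$$
By (3), the conditional expectation averages to at most $R/((1-\kappa)Nm)\le\rho$. A second use of Jensen's inequality bounds the average probability of this case by $2\kappa+4\sqrt2\,\kappa\le8\kappa$.

The average error probability is therefore at most $10\kappa$. Let $h$ be the binary entropy, with all entropies in bits. Independence of the grades, Fano's inequality and concavity of $h$ give
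$$H(\hat G)\ge\sum_{x,a}I\bigl(G(x,a);\hat G(x,a)\bigr)\ge Nm\bigl[\log_2(L+1)-h(10\kappa)-10\kappa\log_2L\bigr].\tag{4}$$

**Part 1.** By (F), $\hat G$ has at most $M$ distinct rows. It thus takes at most $M^N(L+1)^{Mm}$ values, and
$$\frac{H(\hat G)}{Nm}\le\log_2\left(L+\tfrac12\right)+\frac MN\log_2(L+1).$$
This contradicts (4) when $\kappa$ and $M/N$ are small enough in terms of $L$.

**Part 2.** Take $\kappa=1/100$. Then (4) gives $H(\hat G)>Nm/2$, since $h(0.1)<1/2$.

Label the cells of each epoch's last partition by $[M]$, padding with empty epochs if necessary. There are at most $M^{Nr}\le2^{Nm/4}$ labelings of the contexts over all epochs. Fix one, and let $\phi(x)\in\{0,1\}^{rM}$ indicate the cells containing $x$. By (F), each column of $\hat G$ has the form
$$x\mapsto\mathbf 1\{\langle\phi(x),v\rangle\ge N\rho\}\quad\text{for some }v\in\mathbb R^{rM}.$$

These functions shatter no set of $rM+1$ contexts. Indeed, on such a set choose $\lambda\ne0$ with $\sum_x\lambda_x\phi(x)=0$ and $\sum_x\lambda_x\ge0$. A function equal to $1$ where $\lambda_x>0$ and to $0$ where $\lambda_x<0$ would give $\sum_x\lambda_x\langle\phi(x),v\rangle>0$, which is false.

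By Sauer's lemma [14], a class of binary functions on $N$ points that shatters no $d+1$ points has at most $\sum_{i\le d}\binom Ni$ members. With $d=rM\le N/25$, each column has at most $2^{Nh(1/25)}\le2^{N/4}$ possibilities. Hence $H(\hat G)\le Nm/4+Nm/4$, a contradiction. ∎

## Appendix C. Proof of Theorem 4

### C.1 Regret

Consider two events:

- Every confidence interval contains its mean.
- In every completed stage $j$, each active pair with $\mathcal D(x)\theta_j\ge16\iota$ is observed at least $\mathcal D(x)\theta_j/2$ times.

By Hoeffding's inequality, the first fails with probability at most $2NAT\,e^{-2\iota}\le2/T^2$. Each schedule is fixed at the start of its stage and at most $T$ stages are completed. By Chernoff's bound, the second fails with probability at most $NAT\,e^{-2\iota}\le1/T^2$. Failures thus add at most $3/T$ to the expected regret.

Assume both events. Fix a set $U^\star$ of at most $K$ actions and an optimal action $a^\star(x)\in U^\star$ for each $x$. By induction $a^\star(x)$ stays active. It is never eliminated, so $U^\star$ remains a cover and none of its actions is pruned.

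If $a\in S_j(x)$, its interval does not lie below that of $a^\star(x)$. Therefore
$$\Delta(x,a)\le4\sqrt{\frac{2\iota}{\mathcal D(x)\theta_j}}\le6\sqrt{\frac{\iota}{\mathcal D(x)\theta_j}}.$$
When $\mathcal D(x)\theta_j<16\iota$, the last bound exceeds $1$ and holds trivially. By Cauchy–Schwarz, any assignment with $f(x)\in S_j(x)$ for all $x$ satisfies
$$\sum_x\mathcal D(x)\Delta(x,f(x))\le6\sqrt{\iota N/\theta_j}\le6\sqrt{\iota/u_j}.$$

Stage $1$ lasts at most $2NA\rho$ rounds. For $1\le j\le L$, the stage after stage $j$ lasts at most $2NAu_{j+1}$ rounds. This includes the final stage, since $T=NAu_{L+1}$. Each of these $L$ stages costs at most $12NA\rho\sqrt\iota$. The expected regret is thus at most $(2+12L\sqrt\iota)NA\rho+3/T$, and $NA\rho=(NA)^{1-\beta_L}T^{\beta_L}$.

### C.2 Realizing the schedules

Stage $1$ uses a single cell that cycles through all actions. Pruning preserves every cover, so afterwards each active action belongs to a cover of the current active sets. The budget bounds below hold on every outcome, because the algorithm stops changing its partition if no cover exists.

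**Case 1: storing chains.** Divide stages $2,\dots,L$ into at most $r$ consecutive runs of at most $s-1$ stages. Each run is one epoch. Stage $1$ joins the first epoch and the final stage joins the last. If $L=1$, these two stages form the only epoch.

During stage $j\ge2$, group contexts by the chain of active sets used so far in the current run, ending with $S_{j-1}(x)$. Each cell cycles through its active set for $A\theta_j$ rounds. In the final stage, split the cells further by the chosen action of $U\cap S_L(x)$. Within an epoch the partitions only refine.

To count cells, fix a cover of the current active sets. A cell is determined by a nested chain of at most $s-1$ sets, together with a cover action that lies in all of them. There are at most $K$ choices for that action. Each other action belongs to an initial segment of the chain, which gives at most $s$ choices. So there are at most $Ks^{A-1}\le M$ cells.

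**Case 2: a few actions per epoch.** Stage $1$ and the final stage take one epoch each, with at most $K$ cells. For a stage $2\le j\le L$, divide $\bigcup_xS_{j-1}(x)$ into at most $\lceil A/b\rceil$ nonempty groups of at most $b$ actions. For each group $Q$, run an epoch of $|Q|\theta_j$ rounds, using a cover $U$ that meets $Q$.

- Contexts with $S_{j-1}(x)\cap Q\ne\emptyset$ are grouped by this intersection and cycle through it. They use at most $2^b-1$ cells.
- Every other context has an active action in $U\setminus Q$, and is grouped by one such action and plays it. These use at most $K-1$ cells.

There are at most $2^b+K-2\le M$ cells. Each active pair is assigned at least $\theta_j$ times, and the stage lasts at most $A\theta_j$ rounds. The total number of epochs is at most $2+(L-1)\lceil A/b\rceil\le r$. ∎

## Appendix D. Proof of Corollary 2

Let $y=M_\circ^{1/(A-1)}>1$, so that $\Lambda=1+r(y-1)$. Since $\beta_L-\frac12=1/(2^{L+2}-2)$, it suffices to find integers $L_1\ge\Lambda/16$ and $L_2\le7\Lambda$ with $\beta_{L_2}\le\beta^\star\le\beta_{L_1}$.

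**Finding $L_2$.** Suppose first that $y\ge2^{1/4}$. Take $s=\lfloor(M/K_-)^{1/(A-1)}\rfloor\ge1$. We have $s\le y$, because
$$(K-1)M_\circ-M=(K-2)(M-K+1)\ge0.$$
Theorem 1 gives $L_2=rs\le ry\le7r(y-1)$.

Suppose instead that $y<2^{1/4}$. Since $A-K+1\ge A/2$,
$$z:=\frac{A-K+1}{\log_2M_\circ}>\frac1{2\log_2y}>2.$$
The integer $p=\lceil z\rceil-1$ satisfies $z/2\le p<z$, so it is admissible in Theorem 2 for large $N$. This gives
$$L_2=\lceil r/p\rceil\le1+4r\log_2y\le1+6r(y-1).$$

**Finding $L_1$.** Suppose first that $y\ge4$, and take $s=\lfloor y/2\rfloor\ge2$. Since $K\le A\le2^{A-1}$, we have $Ks^{A-1}\le M_\circ\le M$. Also $s-1\ge y/8$. Theorem 4(1) gives $L_1=1+r(s-1)\ge\Lambda/8$.

Suppose instead that $y<4$. Then $b\ge\frac12\log_2M_\circ\ge\frac A4\log_2y$. By concavity, $\log_2y\ge\frac23(y-1)$ on $[1,4]$. Hence
$$\lceil A/b\rceil\le\frac6{\log_2y}\le\frac9{y-1}.$$
Apply Theorem 4(2) if $r\ge2$, and Theorem 4(1) with $s=1$ if $r=1$. In either case we obtain $L_1\ge\max\{1,(r-2)(y-1)/9\}$. Finally,
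$$\Lambda=1+2(y-1)+(r-2)(y-1)\le7+9L_1\le16L_1.\qquad∎$$

## Appendix E. Scope and Limitations

**The model.** The lower bounds concern learners with few rebuilds, and their cost includes probes. They cover the analyzed version of DeMem. Its language-model implementation never merges slots, but it routes by similarity to changing slot contents. The case $r=1$ is therefore an idealization of that system.

**What is sharp.** The exponent is exact in the ranges of Corollary 1. For general $r$, Corollary 2 determines $\log(1/(\beta^\star-\frac12))$ only up to absolute constants, and only for $K\le A/2+1$. Theorems 1 and 2 lose polynomial factors in $N$, $A$ and $L$. Theorem 3 removes the loss in $N$ and $A$ only in its two regimes.

**The algorithm.** Theorem 4 assumes a known $K$ with zero frontier. Finding covers takes polynomial time for fixed $K$, but it is a set-cover problem in general, as in [1, Theorem 3].
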